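# Why locality sensitive hashing works: A proof by rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Wang, Xiao and Song considered a fixed Euclidean locality sensitive hash function whose projection vector has length $\sqrt n$, where $n$ is the dimension. They proved that its recall rate on random pairs of points tends to the collision probability of the Gaussian family as $n\to\infty$. We derive this theorem from one observation: $\min\{1,sx\}$ lies between $\min\{1,x\}$ and $s\min\{1,x\}$ for all $s,x\ge0$. The proof uses no spherical density and no limit theorem, and it bounds the error by $\sqrt{2/n}$ for every radius and bucket width. We also show that, on random pairs, the recall rate of a whole data structure drawn from the Gaussian family has variance at most $1/(4n)$, however many hash functions it contains.

*Keywords:* Locality sensitive hashing; Recall rate; Collision probability; Randomized algorithms

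## 1. Introduction

Nearest neighbor search in high dimensions is often carried out by Locality Sensitive Hashing (LSH), which is due to Indyk and Motwani [8]. An LSH data structure has $\ell$ tables, each indexed by $k$ independent hash functions. If one random function $\mathbf h$ makes two points at distance $r$ collide with probability $p_{\mathbf h}(r)$, then they share a bucket in some table with probability

$$P_{\mathbf h_k^\ell}(r)=1-\bigl(1-p_{\mathbf h}(r)^k\bigr)^\ell. \tag{1}$$

Here the points are fixed and the functions are random. A user who has built an index faces the opposite situation. The relevant quantity is then the *recall rate*, the probability that a random pair at distance $r$ collides under the functions already chosen. We write it as $p_h(\mathcal D_r)$ for one function and $P_{h_k^\ell}(\mathcal D_r)$ for a data structure. Wang et al. [10] drew attention to this distinction.

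Lu et al. [9] connected the two quantities for the Euclidean family of Datar et al. [3]. Their main theorem [9, Theorem 1] states that $p_h(\mathcal D_r)\to p_{\mathbf h}(r)$ as $n\to\infty$, when the data are random and the projection vector has length $\sqrt n$. They compute the density of a random angle, integrate over spherical caps in three cases, and then compare derivatives using asymptotics of the Gamma function.

The simplest earlier route that we know goes through the classical Poincaré–Borel lemma, whose standard proof is recalled in [7, Section 4.2]. One represents a uniform unit vector as $g/\|g\|$ with $g$ Gaussian. The law of large numbers and Slutsky's theorem show that a coordinate, multiplied by $\sqrt n$, converges in distribution to a normal variable. One then writes the recall rate as the mean of a bounded continuous function of that coordinate and passes to the limit.

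That route is already short, and we keep the fact behind it, namely that $\|g\|$ is close to $\sqrt n$. We dispense with the representation $g/\|g\|$ and with all three limiting steps. Stretching the projection vector by a factor $s$ changes the recall rate by at most $|s-1|$, whatever the distribution of the projected distance may be. So neither that distribution nor its limit has to be found, and the only calculation left is the variance of $\|g\|^2$. The resulting error bound $\sqrt{2/n}$ is not the best known: the harder total variation estimates of [6,7] give $O(1/n)$.

Section 2 fixes the model, and Section 3 contains the whole proof of the main theorem. Section 4 gives two supplementary variance bounds, and Section 5 concludes. Hamming distance and Arccos similarity are treated in Appendix A.

## 2. Preliminaries

Throughout, $n\ge2$ and $r,w>0$, and $\mathbb D$ denotes variance. The vector $g$ is standard Gaussian in $\mathbb R^n$, and $u$ is uniform on the unit sphere and independent of $g$.

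**$l_2$ distance.** The hash functions of [3] are

$$h_{a,b}(o)=\left\lfloor\frac{a\cdot o+b}{w}\right\rfloor .$$

In the *Gaussian family*, $a$ is distributed as $g$, and $b$ is independent and uniform on $[0,w)$. With $f$ the standard normal density, its collision probability is

$$p_{\mathbf h}(r)=\int_0^w\frac2r\,f\!\left(\frac tr\right)\left(1-\frac tw\right)dt. \tag{2}$$

We use the model of random data from [9, Section 3.1]. The first point is placed uniformly within its bucket, and the second lies in a uniformly random direction from it.

**Definition 1.** Fix $h=h_{a,b}$ with $a\ne0$. In a *random pair* $\langle o,o+ru\rangle$, the *position* $(a\cdot o+b)\bmod w$ is uniform on $[0,w)$ and independent of $u$. The recall rate is $p_h(\mathcal D_r)=\Pr[h(o)=h(o+ru)]$.

## 3. The analysis of the recall rate for $l_2$ distance

We first express both probabilities through one function, and then examine how that function responds to rescaling.

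### 3.1. Miss probability

For $a\in\mathbb R^n$, let

$$m(a)=\mathbb E_u\min\left\{1,\frac{r|a\cdot u|}{w}\right\}. \tag{3}$$

Then $0\le m(a)\le1$. Since the law of $u$ is invariant under rotations, $m(a)$ depends on $a$ only through $\|a\|$.

**Lemma 1.** *For $h=h_{a,b}$ with $a\neq0$ and random pairs, $p_h(\mathcal D_r)=1-m(a)$. Moreover, $p_{\mathbf h}(r)=1-\mathbb E\,m(g)$.*

**Proof.** Cut the real line into segments of length $w$. If a point is uniform in its segment, a step of length $t$ in a given direction leaves the segment with probability $\min\{1,t/w\}$, as observed in [3]. Taking $t=r|a\cdot u|$ and averaging over $u$ gives the first identity.

For each fixed $u$, the variable $g\cdot u$ is standard normal, so $r|g\cdot u|$ has density $\frac2r f(t/r)$ on $t\ge0$. Equation (2) therefore reads

$$p_{\mathbf h}(r)=1-\mathbb E_g\min\{1,r|g\cdot u|/w\}.$$

Averaging over $u$ gives the second identity. □

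To confirm that this recall rate is the quantity in [9, Equations (9) and (10)], note that both branches of that formula can be written as

$$1-\frac2w\int_0^{\min\{w,\,r\|a\|\}}\int_0^{\arccos\frac{x}{r\|a\|}}p^{(n)}(\theta)\,d\theta\,dx,$$

where $p^{(n)}$ is by definition the density of the angle between $a$ and $u$. Put $T=r|a\cdot u|\le r\|a\|$. The inner integral is $\Pr[r\,a\cdot u>x]=\frac12\Pr[T>x]$. The whole expression is thus $1-\frac1w\int_0^w\Pr[T>x]\,dx=1-m(a)$. No formula for $p^{(n)}$ is needed.

### 3.2. Relation between recall rate and collision probability

**Theorem 1.** *Let $h=h_{a,b}$ with $\|a\|=\sqrt n$. For random pairs and all $r,w>0$,*

$$|p_h(\mathcal D_r)-p_{\mathbf h}(r)|\le\sqrt{2/n}.$$

*In particular, $\lim_{n\to\infty}p_h(\mathcal D_r)=p_{\mathbf h}(r)$.*

**Proof.** For $x\ge0$ and $s\ge1$ we have

$$\min\{1,x\}\le\min\{1,sx\}\le s\min\{1,x\},$$

and for $0\le s\le1$ both inequalities are reversed. By (3), $m(sa)$ therefore lies between $m(a)$ and $s\,m(a)$. Hence, for every $s\ge0$,

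$$|m(sa)-m(a)|\le|s-1|\le|s^2-1|. \tag{4}$$

Let $S=\|g\|/\sqrt n$. The vectors $g$ and $Sa$ have the same length, so $m(g)=m(Sa)$. Also, $S^2=\frac1n\sum_i g_i^2$ has mean $1$ and variance $2/n$. By Lemma 1, (4) and the Cauchy–Schwarz inequality,

$$|p_h(\mathcal D_r)-p_{\mathbf h}(r)|=\bigl|\mathbb E[m(Sa)-m(a)]\bigr|\le\mathbb E|S^2-1|\le\sqrt{2/n}.\qquad\square$$

The bound allows $r$ and $w$ to vary with $n$. It thus covers both regimes, $w\le\sqrt n\,r$ and $w>\sqrt n\,r$, that are treated separately in [9].

## 4. The analysis of variance for LSH data structures

Theorem 1, like its counterpart in [9], concerns a single function. We now consider $k\ell$ functions $h_{i,j}$, where $1\le i\le k$ and $1\le j\le\ell$.

### 4.1. Random datasets

Let the functions be drawn independently from the Gaussian family, and let $A$ be the $k\ell\times n$ matrix whose rows are their projection vectors. We extend Definition 1 by taking the $k\ell$ positions of $o$ to be uniform, independent of each other and independent of $u$. Given $A$ and $u$, the collisions are then independent, so

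$$P_{h_k^\ell}(\mathcal D_r)=\mathbb E_u\Phi(Au),\qquad
\Phi(t)=1-\prod_{j=1}^{\ell}\Bigl(1-\prod_{i=1}^k\max\Bigl\{0,1-\frac{r|t_{i,j}|}{w}\Bigr\}\Bigr). \tag{5}$$

This model is what results from spreading $o$ over the whole space, even when $k\ell>n$. To see this, take $o\sim N(0,\sigma^2I)$ independent of $u$. For almost every $A$, we have $A^{\mathsf T}z\ne0$ for all nonzero integer vectors $z$. The Fourier coefficient of the vector of positions at such a $z$ has modulus $\exp(-2\pi^2\sigma^2\|A^{\mathsf T}z\|^2/w^2)$, which tends to $0$ as $\sigma\to\infty$. So the positions converge in law to independent uniform variables. For each $u$ the collision event is a finite union of boxes in the positions, and hence its probability converges to $\Phi(Au)$. Bounded convergence then gives (5).

For fixed $k$ and $\ell$, the convergence of (5) to (1) in probability is an instance of the principle that most projections of high dimensional data look Gaussian [5,2]. The next bound does not deteriorate with $k$ or $\ell$. Its proof is a Rao–Blackwell argument, and the factor $1/n$ is akin to the one in the maximal correlation theorem of Dembo, Kagan and Shepp [4].

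**Theorem 2.** *Let $\alpha=P_{\mathbf h_k^\ell}(r)$. For the Gaussian family and random pairs as in (5), the recall rate has mean $\alpha$, and*

$$\mathbb D\bigl[P_{\mathbf h_k^\ell}(\mathcal D_r)\bigr]\le\frac{\alpha(1-\alpha)}n\le\frac1{4n}.$$

**Proof.** Let $u_1,\dots,u_n$ be a uniformly random orthonormal basis, independent of $A$, and put

$$V=\frac1n\sum_{c=1}^n\Phi(Au_c).$$

Each $u_c$ is uniform on the sphere, so the recall rate equals $\mathbb E[V\mid A]$.

Now condition on the basis instead. The vectors $Au_1,\dots,Au_n$ are then independent standard Gaussian vectors. Thus the terms of $V$ are independent and lie in $[0,1]$. By (1) and (2) each has mean $\alpha$, and so variance at most $\alpha(1-\alpha)$. Hence $\mathbb EV=\alpha$, and Jensen's inequality gives

$$\mathbb E\bigl(\mathbb E[V\mid A]-\alpha\bigr)^2\le\mathbb E(V-\alpha)^2\le\frac{\alpha(1-\alpha)}n.\qquad\square$$

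For example, if $n=784$ and $\alpha=0.9$, the standard deviation is below $0.011$.

### 4.2. Arbitrary datasets

For an arbitrary dataset, let $X\in[0,1]$ be the recall rate of one random function, with mean $p\in(0,1)$. Let $X_{i,j}$ be independent copies of $X$. The second theorem of [9] bounds the variance of the surrogate

$$Y=1-\prod_{j=1}^\ell(1-W_j),\qquad W_j=\prod_{i=1}^kX_{i,j}.$$

It too has a short proof. We state it with the value of $\gamma$ used in [9, Equation (21)]. The value printed in the statement there appears to be a misprint, as it is negative for constant $X$.

**Theorem 3** ([9]). *With $\alpha=1-(1-p^k)^\ell$ and $\gamma=\mathbb E[X^2]/p$, we have $\mathbb D[Y]\le-\ln(1-\alpha)\,\gamma^k$.*

**Proof.** For independent $U,V$ with values in $[0,1]$,

$$\mathbb D[UV]=\mathbb E[U^2]\,\mathbb D[V]+(\mathbb EV)^2\,\mathbb D[U]\le\mathbb D[U]+\mathbb D[V].$$

Applying this repeatedly to the factors $1-W_j$ gives

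$$\mathbb D[Y]\le\ell\,\mathbb D[W_1]\le\ell\,\mathbb E[W_1^2]=\ell p^k\gamma^k.$$

Finally, $\ell p^k\le-\ell\ln(1-p^k)=-\ln(1-\alpha)$. □

The passage from $Y$ to the true recall rate in [9, Section 4.2] rests on an independence approximation. We neither use nor assert it.

## 5. Conclusion

On random pairs, the recall rate of a Euclidean hash function depends on its projection vector only through the length, and the Gaussian collision probability is the average of this rate over the length. The theorem of Lu et al. follows because a small relative change of length has a small effect. For a whole Gaussian data structure on random pairs, averaging over an orthonormal basis shows that the recall rate has no more variance than the success frequency in $n$ independent trials.

## Appendix A

For the two other families studied in [9, Appendix A], there is no length to vary. By symmetry all functions have the same recall rate on random pairs, and this rate must therefore equal its average over the family.

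**Hamming distance.** A uniformly random pair at distance $r$ in $\{0,1\}^n$ has a law invariant under permutations of the coordinates. So all $n$ coordinate functions have the same recall rate. Every such pair agrees in $n-r$ coordinates, so this rate is $1-r/n$. This is [9, Theorem 3].

**Arccos similarity.** Let $h_a(o)=\operatorname{sign}(a\cdot o)$ with $a\ne0$, as in [1]. A uniformly random pair of unit vectors at angle $\theta$ has a rotation invariant law, so all $h_a$ have the same recall rate. Now fix the pair and take $a=g$. The projection of $g$ onto a plane containing the pair has a uniform direction, and the directions that separate the pair form two arcs of length $\theta$. The common recall rate is therefore $1-\theta/\pi$. Thus the limit in [9, Theorem 4] is an equality for every $n\ge2$.
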